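# Sharp Model-level Transportability via Causal Aliasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transportability theory decides whether a causal query in a target population is determined by source experiments and target data. When it is not, one wants to know how much is lost. We answer this at the model level, for all interventions at once, in nonparametric semi-Markovian models in which each mechanism has a shift budget and a confounding budget. The budgets give a weight to every bidirected-connected set of nodes. An *alias* is a linear dependence among such sets that the target experiments cannot detect. Under weak confounding, for every graph and every design of target experiments, the minimax transport error equals the weight of the heaviest alias up to constant factors. The constants depend only on the degree of the graph and the size of the heavy sets. The weakness condition is unnecessary when districts are cliques and the shift budgets do not exceed the confounding budgets, but it cannot be dropped in general. We also characterise, up to a rescaling of the budgets, which pairs of interventional families come from models with nearby mechanisms. Finally, we give a complete graphical criterion for a single query to be insensitive to confounding at first order.

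## 1 Introduction

An agricultural institute has tested irrigation, fertiliser and pest control on its research farm, alone and in combination. A cooperative in another valley wants to reuse these trials. Its crops respond a little differently, and unrecorded factors such as drainage affect several variables at once. It can supply field records and perhaps a few trials of its own. How accurately can it predict the interventions it has not tried?

The theory of *transportability* (Pearl and Bareinboim, 2011) says when the prediction can be exact. It is complete (Bareinboim and Pearl, 2012; Lee et al., 2020), and its obstructions are variants of the *hedge* (Shpitser and Pearl, 2006). It does not distinguish a tiny shift from a large one.

Felekis et al. (2026) proposed a quantitative alternative based on causal abstraction (Rubenstein et al., 2017). They bound how far each mechanism may move and transport the whole interventional family with one map. This gives certified intervals when a query is not transportable ($\mathcal R_1$) and when there are no target data ($\mathcal R_2$). Their certificates are upper bounds for linear models with a trusted source, and target observations serve only to select a radius. What remains open is the best accuracy that *any* method can reach, and how it depends on the graph and the target data.

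Several lines of work come close. Polynomial programming gives sharp bounds for one query and one data set (Duarte et al., 2024), and has been extended to transport (Jalaldoust et al., 2024) and to sensitivity analysis (Duarte, 2026). Explicit bounds exist for particular designs (Ding and VanderWeele, 2016; Jiang et al., 2023; Asiaee et al., 2026). Ding and Miratrix (2015) observed that bias along a longer confounding path is of higher order. Acharya et al. (2018) learn all interventional distributions from experiments that expose every subset of every district, and Bravo-Hermsdorff et al. (2023) extrapolate across regimes when a factorisation holds exactly. To our knowledge, no earlier result gives matching bounds on the transport error for general graphs.

Our closest technical antecedent is Evans (2018), who determined the dimension of the observational model by perturbing the uniform distribution along bidirected-connected sets. We borrow that idea, and our covering relation is a set-by-set version of his parameterising sets. The notion of aliasing comes from factorial design (Box and Hunter, 1961; Pistone and Wynn, 1996). Our contributions are as follows.

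- **A characterisation of nearby models** (Section 4). Two interventional families come from models with close mechanisms exactly when their cumulants are close, up to a rescaling of the budgets. No ordering of districts is needed, and interventions may split districts.
- **The minimax error of model-level transport** (Section 5). Our main result identifies this error with the weight of the heaviest alias. Hedges alone give the wrong order. The upper bound tolerates estimation error in the source, and the lower bound holds even if the source model is fully known.
- **A query-level criterion** (Section 6). A single query has first-order error exactly when the graph contains a structure that we call a fan.

## 2 Background

### 2.1 Semi-Markovian models

Let $\mathcal G$ be an acyclic directed mixed graph on $V=[n]$, numbered in topological order. Each variable $X_v$ takes values in a finite set $\mathcal X_v$ with at least two elements. A *structural causal model* (SCM) has independent latent variables, each feeding a clique of bidirected edges, and strictly positive kernels $f_v(x_v\mid x_{\mathrm{pa}(v)},u)$. The kernel $f_v$ reads only the latents that feed $v$, and private noise is integrated into it. All our constructions use just one latent per bidirected edge.

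Write $\mathrm{fa}(S)=S\cup\mathrm{pa}(S)$. A *sink* of $S$ is a node of $S$ with no child in $S$. A *cluster* is a nonempty set that is connected by its own bidirected edges, and a *district* is a maximal cluster.

Let $\Delta\ge1$ bound the number of parents and the number of bidirected neighbours of every node. At most $\Delta^{2j-2}$ clusters of size $j$ contain a given node, since each is traced by a walk of length $2j-2$. All norms are supremum norms.

### 2.2 Interventional families

The law of $X_S$ under $\mathrm{do}(x_{V\setminus S})$ is $Q[S](x)=\mathbb E\prod_{v\in S}f_v$, with $Q[\emptyset]=1$. These functions have three standard properties (Tian and Pearl, 2002):

- **(E1)** $Q[S]$ depends only on $x_{\mathrm{fa}(S)}$.
- **(E2)** $Q[S\cup T]=Q[S]\,Q[T]$ if $S$ and $T$ are disjoint and no bidirected edge joins them.
- **(E3)** $\sum_{x_v}Q[S]=Q[S\setminus v]$ if $v$ is a sink of $S$.

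An *interventional family* is any collection of positive functions with these properties. Put $p_v=Q[\{v\}]$. Define the *potentials* $\psi_C$ and *cumulants* $\kappa_C$ by

$$\log Q[S]=\sum_{\emptyset\ne C\subseteq S}\psi_C,\qquad Q[S]=\sum_{\text{partitions }\mathcal P\text{ of }S}\ \prod_{C\in\mathcal P}\kappa_C .$$

By induction from (E1) and (E2), both depend only on $x_{\mathrm{fa}(C)}$ and vanish unless $C$ is a cluster. Moreover,

$$\sum_{x_v}\kappa_C=0\qquad\text{if }|C|\ge2\text{ and }v\text{ is a sink of }C.\tag{1}$$

To see this, sum $Q[C]=\sum_{v\in B\subseteq C}\kappa_B\,Q[C\setminus B]$ over $x_v$. By (E3), the term $B=\{v\}$ already accounts for the left side, and induction removes the other proper subsets.

For $y\in S$, the log-probability of $x_y$ given its predecessors under $Q[S]$ is

$$\ell_y[S]=\log\frac{Q[S_{\le y}]}{Q[S_{<y}]}=\sum_{C\subseteq S,\ \max C=y}\psi_C .\tag{2}$$

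## 3 Transportability as a metric relation between models

### 3.1 Budgets, data and error

**Definition 1 (Admissible pair).** Fix budgets $\gamma_v\in[0,\infty)$ and $\varepsilon_v\in[0,\infty]$. A source and a target SCM on $\mathcal G$, with the same latent variables, are *admissible* if, for all arguments and $a\in\{s,t\}$,

$$\bigl|\log f^a_v(\cdot\mid\cdot,u)-\log f^a_v(\cdot\mid\cdot,u')\bigr|\le\gamma_v,\qquad \bigl|\log f_v^t-\log f_v^s\bigr|\le\varepsilon_v .$$

The first condition bounds confounding in the manner of Rosenbaum (1987). It places no restriction on the effects of observed parents. The second bounds the shift, and a selection diagram is the case $\varepsilon_v\in\{0,\infty\}$.

The data consist of the source family $Q_s$ and the target laws $Q_t[S]$ for $S$ in a *design* $\mathcal S\subseteq2^V$. The design $\{V\}$ is the setting of $\mathcal R_1$, and the empty design is $\mathcal R_2$. Put

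$$\mathsf D_{\mathcal S}(Q,Q')=\max_{S\in\mathcal S}\max_{y\in S}\|\ell_y[S]-\ell'_y[S]\|,\qquad \mathsf D=\mathsf D_{2^V},$$

where an empty maximum is zero. Hoeffding's lemma, the chain rule and Pinsker's inequality bound the total variation distance under every intervention by $\sqrt n\,\mathsf D/2$.

**Definition 2 (Model-level width).** The width $\mathcal E^\star$ is the supremum of $\min\{1,\mathsf D(Q_t,Q_t')\}$ over all finite state spaces and all choices of two admissible pairs that produce the same data.

Any admissible pair that fits the data has error at most $\mathcal E^\star$ in this truncated metric. Every procedure has worst-case error at least $\mathcal E^\star/2$. Our question is therefore:

> *How is $\mathcal E^\star$ determined by the graph, the budgets and the design?*

### 3.2 Weights and aliases

Put $\bar\varepsilon_v=\min(\varepsilon_v,\gamma_v)$ and $\gamma_C=\prod_{v\in C}\gamma_v$. The *weight* of a cluster is

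$$w(\{v\})=\min(1,\varepsilon_v),\qquad w(C)=\max_{j\in C}\ \bar\varepsilon_j\,\gamma_{C\setminus j}\quad(|C|\ge2).$$

Let $j(C)$ be a maximiser. We say that $C$ *covers* a set $A$ if $\mathrm{sink}(C)\subseteq A\subseteq\mathrm{fa}(C)$. This forces $\max C=\max A$.

**Definition 3 (Alias).** An *alias* is a nonzero real vector $(\lambda_C)$, supported on clusters that cover one common set $A$, such that

$$\sum_{C\subseteq S}\lambda_C=0\qquad\text{for every }S\in\mathcal S .$$

Its weight is the smallest $w(C)$ on its support. Let $\alpha$ be the largest weight of an alias, with $\alpha=0$ if there is none.

## 4 Characterising Nearby Causal Models

We first show how to prescribe interactions between mechanisms.

**Lemma 1 (Realisation).** *Let $p_v(x_v\mid x_{\mathrm{pa}(v)})$ be kernels. Take finitely many terms $i$. Each consists of a cluster $C_i$ and functions $g_{i,v}(x_v,x_{\mathrm{pa}(v)})$, $v\in C_i$, that sum to zero over $x_v$. There are latent signs $\xi_{i,v}$, whose law depends only on the list of clusters, with the following property. If the kernels*
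$$f_v=p_v+\sum_{i:\,v\in C_i}\xi_{i,v}\,g_{i,v}$$
*are positive, they define an SCM with*
$$Q[S]=\sum_{I}\ \prod_{i\in I}\prod_{v\in C_i}g_{i,v}\prod_{v\in S\setminus\bigcup_{i\in I}C_i}p_v .$$
*The sum is over sets $I$ of terms whose clusters are disjoint and contained in $S$. For a singleton cluster, $\xi_{i,v}=1$.*

*Proof.* For each term choose a bidirected spanning tree of $C_i$. Give each tree edge a fresh uniform sign, stored in the latent variable of that edge. Let $\xi_{i,v}$ be the product of these signs over the tree edges at $v$.

In the expansion of $\prod_{v\in S}f_v$, each node selects either $p_v$ or one term. The expectation vanishes unless every sign occurs zero times or twice. Since the trees are connected, each term must be selected by all of its nodes or by none. ∎

Let $\mathcal A(\gamma,\varepsilon)$ be the set of pairs $(Q_s,Q_t)$ generated by admissible SCMs. Let $\mathcal B(\gamma,\varepsilon)$ be the set of pairs of interventional families that satisfy, for all $v$, all clusters with $|C|\ge2$, and $a\in\{s,t\}$,

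$$\|\log(p^t_v/p^s_v)\|\le\varepsilon_v,\qquad\|\kappa^a_C\|\le\gamma_C,\qquad\|\kappa^t_C-\kappa^s_C\|\le w(C).$$

**Theorem 2 (Coupling).** *Restrict both sets to families with all $p_v\ge\beta>0$. There is a constant $L\ge1$, depending only on $\beta$, $\Delta$ and the largest district size, such that*
$$\mathcal A(\gamma,\varepsilon)\subseteq\mathcal B(L\gamma,L\varepsilon),\qquad\text{and}\qquad\mathcal B(\gamma,\varepsilon)\subseteq\mathcal A(L\gamma,L\varepsilon)\ \text{ if }\max_v\gamma_v\le1/L .$$

*Proof.* Take an admissible pair. The bound on $p^t_v/p^s_v$ follows by averaging. For $|C|\ge2$, $\kappa^a_C$ is the joint cumulant of the random variables $f^a_v-p^a_v$, $v\in C$. Each is bounded by $\gamma_v$, and its source and target versions differ by at most $2\bar\varepsilon_v$. Joint cumulants are multilinear and are bounded by a constant, depending on $|C|$, times the product of the norms. This proves the first inclusion.

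For the second inclusion, define for a configuration $z$

$$e_{v,z}(x)=\bigl(\mathbf 1[x_v=z_v]-|\mathcal X_v|^{-1}\bigr)\,\mathbf 1[x_{\mathrm{pa}(v)}=z_{\mathrm{pa}(v)}].$$

Suppose that $g$ depends only on $x_{\mathrm{fa}(C)}$ and sums to zero over each sink of $C$. Then

$$\sum_{z\in\mathcal X_{\mathrm{fa}(C)}}g(z)\prod_{v\in C}e_{v,z}=n_C\,g,\qquad n_C=\prod_{v\in C\setminus\mathrm{sink}(C)}\bigl(1-|\mathcal X_v|^{-1}\bigr)\ge2^{-|C|}.\tag{3}$$

Indeed, the indicators force $z=x$ off the sinks, and at each sink the subtracted average is zero. By (1), this identity applies to $\kappa^s_C$ and to $\kappa^t_C-\kappa^s_C$.

Clusters with $|C|\ge2$ and $\gamma_C=0$ have zero cumulants. For every other cluster with $|C|\ge2$ and every $z\in\mathcal X_{\mathrm{fa}(C)}$, introduce two terms. Both use $\gamma_ve_{v,z}$ at each $v\ne j=j(C)$. At $j$ they use, respectively,

$$\frac{\kappa^s_C(z)}{n_C\gamma_{C\setminus j}}\,e_{j,z}\qquad\text{and}\qquad\theta\,\frac{\kappa^t_C(z)-\kappa^s_C(z)}{n_C\gamma_{C\setminus j}}\,e_{j,z},$$

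with $\theta=0$ in the source and $\theta=1$ in the target. Apply Lemma 1 with the kernels $p^s_v$ and $p^t_v$. By (3), the resulting families have the required cumulants, so they equal $Q_s$ and $Q_t$.

It remains to check positivity and the budgets. Since $|\mathcal X_v|\le1/\beta$, each node lies in boundedly many terms. Hence $\|f^a_v-p^a_v\|\le M\gamma_v$ and $\|f^t_v-f^s_v\|\le M\varepsilon_v$ for a constant $M$. For $L\ge4M/\beta$ we get $f^a_v\ge\beta/2$. The logarithm is $(2/\beta)$-Lipschitz on that range, so the budgets $(L\gamma,L\varepsilon)$ hold. ∎

**Corollary 3 (Near-sharp certificates).** *Fix the data and any functional of $Q_t$. Let $I_{\mathcal A}$ and $I_{\mathcal B}$ be its ranges over the pairs in the two restricted sets that fit the data. If $\max_v\gamma_v\le L^{-2}$, then*
$$I_{\mathcal A}(\gamma,\varepsilon)\subseteq I_{\mathcal B}(L\gamma,L\varepsilon)\subseteq I_{\mathcal A}(L^2\gamma,L^2\varepsilon).$$

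Thus one set of inequalities, free of latent variables, certifies every query and is sharp up to a constant inflation of the budgets.

## 5 The Minimax Error of Model-level Transport

**Theorem 4 (Alias theorem).** *Let $\Gamma\ge1$ bound all $\gamma_v$. Let $k\ge1$ be such that every cluster with more than $k$ nodes has weight zero or less than $\alpha$. The choice $k=n$ is always allowed.*

*(i) $\mathcal E^\star\ge c\alpha$, where $c>0$ depends only on $\Delta,k,\Gamma$. This is witnessed by binary variables, one source SCM, and two targets whose probabilities for some interventional event differ by at least $c\alpha$.*

*(ii) There are $\eta_0>0$ and $K\ge1$, depending only on $\Delta$ and $k$, such that $\mathcal E^\star\le K\alpha$ whenever all $\gamma_v\le\eta_0$. If in addition $\alpha<1$, any two admissible pairs satisfy*
$$\mathsf D(Q_t,Q'_t)\le K\bigl(\alpha+\mathsf D(Q_s,Q'_s)+\mathsf D_{\mathcal S}(Q_t,Q'_t)\bigr).\tag{4}$$

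*(iii) If every district is a bidirected clique and all $\varepsilon_v\le\gamma_v$, then $\mathcal E^\star\le K\alpha$ with $K$ depending only on $\Delta$ and $\Gamma$. No smallness is required.*

For given $\Delta$ and $k$, the constants do not depend on $n$, the state spaces, the design, or any lower bound on probabilities. We prove (i) and (ii) here and defer (iii) to Appendix B.

### 5.1 An alias hides a shift

*Proof of Theorem 4(i).* Assume $\alpha>0$. Take an alias of weight $\alpha$ with $\max_C|\lambda_C|=1$ and covered set $A$. Its $N$ clusters have at most $k$ nodes and all contain $y=\max A$. So $N$ is bounded in terms of $\Delta$ and $k$.

Let $x_v\in\{\pm1\}$ and $\chi_B=\prod_{v\in B}x_v$. If $C$ covers $A$, every node of $A\,\triangle\,C$ has a child in $C$. Assign each such node to one such child, and let $P_{C,v}\subseteq\mathrm{pa}(v)$ be the set assigned to $v$. Then

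$$\prod_{v\in C}x_v\,\chi_{P_{C,v}}=\chi_C\,\chi_{A\triangle C}=\chi_A .$$

Put $b=1/(8N\Gamma)$. Apply Lemma 1 with $p_v=1/2$ and one term for each cluster in the support, namely $g_{C,v}=\tfrac12m_{C,v}\,x_v\chi_{P_{C,v}}$, where

$$m_{C,v}=b\gamma_v\quad(v\ne j),\qquad m_{C,j}=\theta\,\frac{b^{k-|C|+1}\alpha\lambda_C}{\gamma_{C\setminus j}},\qquad j=j(C).$$

For a singleton, $j(C)$ is its only node. Since $\alpha\le w(C)$, we have $|m_{C,j}|\le b\bar\varepsilon_j$ when $|C|\ge2$, and $|m_{C,j}|\le b\min(1,\varepsilon_j)$ for a singleton.

It follows that $2f_v\in[7/8,9/8]$. Changing the latents moves $2f_v$ by at most $\gamma_v/4$. Changing $\theta$ from $0$ to $1$ moves it by at most $\varepsilon_v/8$. So the source $\theta=0$ is admissible with each of the targets $\theta=0$ and $\theta=1$.

All the clusters contain $y$, so no two are disjoint. Lemma 1 therefore gives exactly

$$Q^\theta[S]=2^{-|S|}\Bigl(1+\theta\,b^k\alpha\,\chi_A\sum_{C\subseteq S}\lambda_C\Bigr).$$

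The two targets agree on the design. Choose $C$ with $|\lambda_C|=1$. By Möbius inversion, some $S\subseteq C$ has $|\sum_{B\subseteq S}\lambda_B|\ge2^{-k}$, and its last node is $y$. Under the intervention on $V\setminus S$, both $\ell_y[S]$ and the probability of $\{\chi_A=1\}$ differ between the targets by at least $b^k2^{-k-1}\alpha$. ∎

### 5.2 Nothing else hides a shift

The first lemma says that weights bound the shifts of potentials. Its proof is in Appendix A.

**Lemma 5 (Cluster bound).** *Let $L_0=640\Delta^2$. If all $\gamma_v\le1/L_0$, every admissible pair satisfies $\|\psi^t_C-\psi^s_C\|\le L_0^{|C|}w(C)$ for all clusters with $|C|\ge2$.*

Section 5.1 perturbed the uniform distribution. The second lemma shows that when there is no alias, no choice of observed mechanisms can create a cancellation. Given kernels $\pi_v(x_v\mid x_{\mathrm{pa}(v)})$, write $E_vh=\sum_{x_v}\pi_vh$.

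**Lemma 6 (Elimination).** *Let $\mathcal H$ be a family of clusters, each with at most $k$ nodes and last node $y$, that supports no alias. Let $h_C$, $C\in\mathcal H$, be functions of $x_{\mathrm{fa}(C)}$. Suppose that*
$$\Bigl\|\sum_{C\in\mathcal H,\ C\subseteq S}h_C\Bigr\|\le\delta\quad(S\in\mathcal S),\qquad\|E_vh_C\|\le\delta\quad(v\in\mathrm{sink}(C)).$$
*Then $\|h_C\|\le K\delta$ for all $C\in\mathcal H$, where $K$ depends only on $\Delta$ and $k$.*

*Proof.* The sizes of $\mathcal H$ and of $W=\bigcup_{C\in\mathcal H}\mathrm{fa}(C)$ are bounded in terms of $\Delta$ and $k$. Let $R_v$ be the operator that sets $x_v$ to a fixed reference value. For $A\subseteq W$ put

$$\Pi_A=\prod_{v\in A}(I-R_v)\prod_{v\in W\setminus A}R_v .$$

These operators sum to the identity and have norm at most $2^{|W|}$. For $h$ a function of $x_W$, the function $\Pi_Ah$ depends only on $x_A$. It vanishes if $h$ ignores some coordinate in $A$.

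We prove $\|\Pi_Ah_C\|=O(\delta)$ for all $C$ by downward induction on $\nu(A)=\sum_{v\in A}2^v$. There are three cases.

1. If $A\not\subseteq\mathrm{fa}(C)$, then $\Pi_Ah_C=0$.

2. Suppose that a sink $v$ of $C$ lies outside $A$. From $E_v=R_v+E_v(I-R_v)$ and $\Pi_AR_v=\Pi_A$ we obtain
$$\Pi_Ah_C=\Pi_AE_vh_C-\sum_{B\ni v}\Pi_AE_v\Pi_Bh_C .$$
The first term is $O(\delta)$. The term indexed by $B$ vanishes unless $A\subseteq(B\setminus v)\cup\mathrm{pa}(v)$. Parents precede $v$, so this inclusion forces $\nu(B)>\nu(A)$, and the induction hypothesis applies.

3. The remaining clusters are those that cover $A$. Apply $\Pi_A$ to the first hypothesis and use the two previous cases. For every $S\in\mathcal S$ this gives
$$\sum_{C\in\mathcal H\text{ covering }A}\mathbf 1[C\subseteq S]\,\Pi_Ah_C=O(\delta).$$
Since $\mathcal H$ supports no alias, this $0$–$1$ matrix has full column rank. It contains an invertible square submatrix of bounded size, whose inverse is bounded by Cramer's rule.

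The induction has boundedly many steps. Summing over $A$ completes the proof. ∎

*Proof of Theorem 4(ii).* The bound on $\mathcal E^\star$ is trivial when $\alpha\ge1$, so it suffices to prove (4). Write $\mathsf d=\mathsf D(Q_t,Q'_t)$, which is finite, and let $\delta$ be the sum of the two distances on the right of (4).

Call a cluster *heavy* if $w(C)>\alpha$ and *light* otherwise. Let $\mathcal H_y$ be the family of heavy clusters with last node $y$. Its members have at most $k$ nodes, and it supports no alias. Put $h_C=\psi^t_C-\psi'^{\,t}_C$. Below, $K$ denotes constants that depend only on $\Delta$ and $k$, and we assume $\eta_0\le1/(2L_0\Delta^2)$.

*Light clusters.* A cluster $C$ of size $m>k+1$ contains a cluster of size $k+1$ through $j(C)$, and that smaller cluster is light. Hence $w(C)\le\alpha\eta_0^{m-k-1}$. A light singleton has $\|\psi^t_v-\psi^s_v\|\le\varepsilon_v\le\alpha$. By Lemma 5, both pairs satisfy

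$$\sum_{C\ni y\text{ light}}\|\psi^t_C-\psi^s_C\|\le\alpha\sum_{m\ge1}(L_0\Delta^2)^m\eta_0^{\max(0,\,m-k-1)}\le K\alpha .\tag{5}$$

Möbius inversion of (2) gives $\|\psi^s_C-\psi'^{\,s}_C\|\le2^k\delta$ for heavy $C$. So the light parts of (2) in the two sources differ by at most $K\delta$. Combining this with (5), for every $S\ni y$,

$$\Bigl\|\ell^t_y[S]-\ell'^{\,t}_y[S]-\sum_{C\in\mathcal H_y,\ C\subseteq S}h_C\Bigr\|\le K(\alpha+\delta).\tag{6}$$

*Centring.* Let $\Lambda(a,b)=\int_0^1a^\tau b^{1-\tau}d\tau$ be the logarithmic mean, so that $a-b=\Lambda(a,b)\log(a/b)$. Choose $\pi_v$ proportional to $\Lambda(p^t_v,p'^{\,t}_v)$.

Let $|C|\le k$, let $v$ be a sink of $C$, and let $v\in S\subseteq C$. The ratio $q_S=Q_t[S]/Q_t[S\setminus v]$ sums to one over $x_v$. It is a weighted average of $f^t_v$ over the latents, so $|\log(q_S/p^t_v)|\le\eta_0$. The same holds for $q'_S$. With $g_S=\log(q_S/q'_S)$ we therefore have

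$$\sum_{x_v}\Lambda(q_S,q'_S)\,g_S=0,\qquad\Bigl|\log\frac{\Lambda(q_S,q'_S)}{\Lambda(p^t_v,p'^{\,t}_v)}\Bigr|\le\eta_0,\qquad\|g_S\|\le2k\,\mathsf d .$$

Hence $\|E_vg_S\|\le(e^{\eta_0}-1)\,2k\,\mathsf d$. Since $h_C=\sum_{v\in S\subseteq C}(-1)^{|C\setminus S|}g_S$, it follows that

$$\|E_vh_C\|\le K\eta_0\,\mathsf d .\tag{7}$$

*Conclusion.* By (6) for $S\in\mathcal S$, and by (7), Lemma 6 gives $\|h_C\|\le K(\alpha+\delta+\eta_0\mathsf d)$ for every heavy $C$. Using (6) again, now for all $S$, gives $\mathsf d\le K(\alpha+\delta)+K\eta_0\mathsf d$. Taking $\eta_0\le1/(2K)$ proves (4). ∎

**Remark 7 (A single optimal map).** In case (ii) with $\alpha<1$, fit any admissible pair to the data. Keep its differences $\psi^t_C-\psi^s_C$ on the $O(n)$ heavy clusters. Add them to the source potentials in (2) and renormalise each conditional. By (4) and (5), this one local reweighting transports every intervention with error $O(\alpha)$.

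A common Markov kernel cannot match this. Take fair coins in the source, and give $X_v$ mean $\min(1,\varepsilon_v)/2$ in the target. Suppose a kernel has total variation error at most $e$ on the joint law under every intervention. Interventions on all nodes show that it moves every point with probability at most $e$. The observational law then forces $e\ge\min(1,\varepsilon_v)/8$, even if the target is known.

### 5.3 The two regimes

Call distinct clusters $C,C'$ *twins* if every sink of $C\cup C'$ lies in $C\cap C'$. Nested twins are the node sets of hedges.

**Corollary 8.** *Assume that all $\gamma_v\le1$.*

*(i) With no target data, $\alpha=\max_v\min(1,\varepsilon_v)$.*

*(ii) With observational target data, $\alpha$ is the maximum of $\min\{w(C),w(C')\}$ over twins.*

*(iii) If moreover the source is uninformative, $\varepsilon\equiv\infty$, then $\alpha$ is the largest $\gamma_C$ over bidirected paths $C$ joining a parent to its child.*

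*Proof.* In (i), every single cluster supports an alias, and $w(C)\le w(\{j(C)\})$.

In (ii), an alias needs at least two clusters, and any two that cover a common set support one. Such a set exists exactly when $\mathrm{sink}(C)\subseteq\mathrm{fa}(C')$ and $\mathrm{sink}(C')\subseteq\mathrm{fa}(C)$. This says that every node of $C\,\triangle\,C'$ has a child in $C\cup C'$.

For (iii), the last node of $C\,\triangle\,C'$ has a child in $C\cap C'$, so one twin contains such a path. Conversely, the path and the path without the parent are twins. ∎

Suppose that $\gamma_v=\eta<1$ for all $v$, and that $\varepsilon_v=\varepsilon\le\eta$ on a set $\mathcal K$ of shifted nodes and is zero elsewhere. Let $g$ be the least integer such that the clusters of size at most $g$ that meet $\mathcal K$ support an alias. If there is no such integer, $\alpha=0$. Otherwise we may take $k=g$, and for $\eta\le\eta_0(\Delta,g)$,

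$$\mathcal E^\star\asymp\varepsilon\,\eta^{\,g-1}.$$

**Confounding paths.** Take the bow $X\to Y$, $X\leftrightarrow Y$ with $\mathcal K=\{Y\}$, the $\mathcal R_1$ benchmark graph of Felekis et al. (2026). Observing the target lowers the error from order $\varepsilon$ to order $\varepsilon\eta$. If the bidirected edge is subdivided by $m$ further nodes, the error is of order $\varepsilon\eta^{m+1}$.

**Hedges give the wrong order.** Take $A\to Y\leftarrow B$ and $A\leftrightarrow Y\leftrightarrow B$, with $\mathcal K=\{A,B\}$ and observational target data. Nested twins have weight at most $\varepsilon\eta^2$. The twins $\{A,Y\}$ and $\{B,Y\}$ show that the error is of order $\varepsilon\eta$.

**Factorial designs.** Let $\mathcal K=\{Y\}$, where $Y$ has $m$ parents, each confounded with $Y$. Every cluster containing $Y$ covers $\{Y\}$. The aliases of positive weight are thus the multilinear polynomials in $m$ variables that vanish on the design points leaving $Y$ free. Error $O(\varepsilon\eta^{j+1})$ therefore takes exactly $\sum_{i\le j}\binom mi$ intervention sets, whereas exact transport takes $2^m$.

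### 5.4 Strong confounding

**Proposition 9.** *The smallness condition in Theorem 4(ii) cannot be removed. There is a graph on 25 nodes, with budgets $\gamma_v\in\{\eta,\Gamma\}$ and $\varepsilon_v\in\{0,\varepsilon\}$ for an absolute constant $\Gamma$, such that for $\mathcal S=\{V\}$ and all $\varepsilon,\eta\in(0,1]$,*
$$\alpha=O(\varepsilon\eta^2)\qquad\text{but}\qquad\mathcal E^\star=\Omega(\varepsilon\eta).$$

The proof is in Appendix C. Its strongly confounded blocks have a cyclic quotient, the configuration that Felekis et al. (2026) exclude for districts.

## 6 Specialisation to Query-level Transport

Theorem 4 describes the hardest query, and a particular query can be easier. Consider the target law of $X_O$ under $\mathrm{do}(x_J)$, with $O\cap J=\emptyset$. Let $D$ consist of $O$ and its ancestors in the graph with $J$ deleted.

**Definition 4 (Fan).** A *fan* is a directed path $v_0\to\dots\to v_m\to r$, $m\ge0$, with $v_0\in J$, $r\in D$, and $v_i\leftrightarrow r$ for every $i$.

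**Theorem 10 (Fan criterion).** *Let $\mathcal S=\{V\}$, and let $\gamma_v=\eta$ and $\varepsilon_v=\varepsilon\le\eta$ for all $v$, with $\eta$ sufficiently small. The largest total variation distance between two answers compatible with the same data is $\Theta(\varepsilon\eta)$ if there is a fan, and $O(\varepsilon\eta^2)$ otherwise. The constants and the threshold on $\eta$ depend only on $n$.*

The proof is in Appendix D. A fan forces first-order error however long it is.

## 7 Guidelines for Practitioners

**Choosing target experiments.** An experiment improves the order of the error only by breaking the heaviest aliases. For bounded $\Delta$ and $k$, these can be found before collecting data, through $O(n)$ rank tests on matrices with boundedly many columns.

**Calibrating from observations.** Applying (4) with $Q'_s=Q'_t=Q_s$ gives
$$\mathsf D(Q_s,Q_t)\le K\bigl(\alpha+\mathsf D_{\mathcal S}(Q_s,Q_t)\bigr).$$
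The observed discrepancy thus controls the interventional discrepancy down to order $\alpha$. By Theorem 4(i), it can do no better in the worst case.

## 8 Conclusion

Under weak confounding, the error of model-level transport is governed by one combinatorial quantity, the weight of the heaviest alias. It covers absent, observational and experimental target data, and a single local reweighting attains it. Cumulant inequalities describe which pairs of models are close.

**Limitations.** Variables are finite-valued, and the source must be known, at least approximately, under all interventions. The constants are not optimised and grow quickly with $k$. The width is a worst case, so a particular source may allow more accuracy. For a single query we have determined only the first order.

**Future work.** Two questions remain open: the exact order of an individual query, and the invariant that replaces $\alpha$ under the strong confounding of Proposition 9.

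## Appendix A. Proof of Lemma 5

We begin with a zero-freeness estimate of the kind used in cluster expansions (Kotecký and Preiss, 1986; Dobrushin, 1996). Let $\zeta_v$ be complex functions of the latents feeding $v$, with $|\zeta_v|\le\rho=1/(16\Delta^2)$. Put $Z_S=\mathbb E\prod_{v\in S}(1+\zeta_v)$. We claim that

$$|Z_S/Z_{S\setminus v}-1|\le1/(2\Delta+2)\qquad(v\in S).\tag{8}$$

Expand the product and group the terms containing $\zeta_v$ by the bidirected component $B$ of $v$. Writing $N[B]$ for $B$ together with its bidirected neighbours,

$$Z_S-Z_{S\setminus v}=\sum_{\text{clusters }B:\ v\in B\subseteq S}\mathbb E\Bigl[\prod_{u\in B}\zeta_u\Bigr]Z_{S\setminus N[B]} .$$

We have $|N[B]|\le(\Delta+1)|B|$. Induction on $|S|$ and Bernoulli's inequality give $|Z_{S\setminus N[B]}/Z_{S\setminus v}|\le2^{|B|}$. The left side of (8) is therefore at most $\sum_{m\ge1}\Delta^{2m-2}(2\rho)^m\le4\rho\le1/(2\Delta+2)$, as claimed.

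If $w(C)=0$, then either some $\gamma_v=0$ on $C$ and both potentials vanish, or no mechanism in $C$ shifts. So assume $w(C)>0$ and put $r=\max_{v\in C}\bar\varepsilon_v/\gamma_v\le1$. Then $w(C)=r\gamma_C$.

Fix $x$ and let $Y^a_v=f^a_v/p^a_v-1$. We have $|Y^a_v|\le2\gamma_v$ and $|Y^t_v-Y^s_v|\le4r\gamma_v$. Take

$$\zeta_v=z_v\bigl(Y^s_v+\theta(Y^t_v-Y^s_v)\bigr),\qquad|z_v|\le\frac{\rho}{10\gamma_v},\quad|\theta|\le\frac2r .$$

Then $|\zeta_v|\le\rho$, and all the radii exceed one. Summing principal logarithms of the ratios in (8) defines an analytic function $F=\log Z_C$ on this polydisc, with $|F|\le|C|$.

The quantity $\psi^t_C-\psi^s_C$ is the mixed difference of $F$ between $0$ and $1$ in all the variables $z_v$ and $\theta$. The terms $\log p^a_v$ cancel because $|C|\ge2$. By the Schwarz lemma, taking this difference in a variable of radius $R$ multiplies the bound by at most $2/R$. Hence

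$$|\psi^t_C-\psi^s_C|\le|C|\,r\prod_{v\in C}\frac{20\gamma_v}{\rho}\le L_0^{|C|}w(C).\qquad∎$$

## Appendix B. Proof of Theorem 4(iii)

Districts have at most $\Delta+1$ nodes, and all their nonempty subsets are clusters. Take two admissible pairs with the same data, and let $p_v$ be their common source kernel. Define

$$m^a_C=\mathbb E\prod_{v\in C}(f^a_v/p_v-1),\qquad\text{so that}\qquad\frac{Q_a[T]}{\prod_{v\in T}p_v}=\sum_{C\subseteq T}m^a_C .\tag{9}$$

Each factor is $O(\gamma_v)$ and changes by $O(\varepsilon_v)$ between domains. Telescoping gives $\|m^t_C-m^s_C\|\le Kw(C)$. By (9), the two sources have the same moments. So $h_C=m^t_C-m'^{\,t}_C$ satisfies $\|h_C\|\le Kw(C)$. With $\pi_v=p_v$, it also satisfies $E_vh_C=0$ exactly at every sink.

Let $y\in S\in\mathcal S$, and let $T$ be the part of $S_{\le y}$ in the district of $y$. By (E2), $Q_t[T]$ and $Q_t[T\setminus y]$ are products of conditionals of $Q_t[S]$. The two targets agree on them, so $\sum_{y\in C\subseteq T}h_C=0$.

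Clusters of weight at most $\alpha$ contribute $O(\alpha)$ to this sum. Lemma 6, applied to the remaining clusters, gives $\|h_C\|\le K\alpha$ for every cluster. The ratio in (9) is at least $e^{-2\Gamma|T|}$. Hence $\|\log Q_t[T]-\log Q'_t[T]\|\le K\alpha$ for every $T$ within a district, and (E2) yields $\mathsf D(Q_t,Q'_t)\le K\alpha$. ∎

## Appendix C. Proof of Proposition 9

Take eight signs $a_{\mu,j}$, indexed by $\mu=\pm1$ and $j\in\{0,1,2,3\}$. Reading $j+1$ cyclically in $\{1,2,3\}$, define

$$\phi_{\mu,j}=\mu\,a_{\mu,j}a_{\mu,j+1}-\tfrac56a_{-\mu,0}\quad(j\ne0),\qquad\phi_{\mu,0}=\tfrac52a_{\mu,0}-\mu\Bigl(\sum_{j=1}^3a_{\mu,j}a_{\mu,j+1}-1\Bigr).$$

The last bracket equals $\pm2$. For an index $i=(\mu,j)$, let $N(i)$ index the variables other than $a_i$ that occur in $\phi_i$. Direct inspection shows:

- $\sum_i\phi_i=0$.
- We never have both $l\in N(i)$ and $i\in N(l)$.
- $\phi_i=a_i\sigma_i|\phi_i|$ for a sign $\sigma_i$ that depends only on $a_{N(i)}$.
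- $|\phi_i|$ takes its values in $\{1/6,11/6\}$ or in $\{1/2,9/2\}$.

**The graph.** The nodes are $A_i,Z_i,B_i$ and $Y$, with these four groups numbered in that order. The bidirected edges form the paths $A_i\leftrightarrow Z_i\leftrightarrow B_i\leftrightarrow Y$. The arrows are $A_l\to Z_i$ for $l\in N(i)$, together with $Z_i\to Y$ and $B_i\to Y$. Only the nodes $A_i$ shift, with budget $\varepsilon$. The confounding budget is $\eta$ at each $B_i$ and $\Gamma$ elsewhere.

A cluster of positive weight containing at most one of the nodes $B_i$ is an initial segment of one path. Twins share their last node, so two such twins would be full paths, with indices $i\ne l$. This requires $l\in N(i)$ and $i\in N(l)$, which is impossible. Every alias of positive weight therefore uses a cluster containing two of the nodes $B_i$, and $\alpha=O(\varepsilon\eta^2)$.

**The models.** Write $1/(20|\phi_i|)=m_i+m'_ia_i$, where $m_i$ and $m_i'$ depend on $a_{N(i)}$. Then $0<m_i\le3/10$ and $|m'_i|\le\frac56m_i$. Place independent uniform signs $(T_i,\xi_i)$, $\xi'_i$ and $\xi''_i$ on the three successive edges of path $i$. All observed variables are signs, with

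$$\mathbb E[A_i\mid\cdot]=\tfrac9{10}T_i+\theta c\varepsilon\xi_i,\qquad\mathbb P(Z_i=1\mid\cdot)=m_i+\tfrac{10}9m'_iT_i+c\,\sigma_i\xi_i\xi'_i,$$

$$\mathbb E[B_i\mid\cdot]=c\eta\,\xi'_i\xi''_i,\qquad\mathbb E[Y\mid\cdot]=c\,\mathbf 1[z\equiv1]\sum_ib_i\xi''_i .$$

For a small absolute $c>0$, all probabilities are bounded away from zero. So for a large absolute $\Gamma$, the source $\theta=0$ is admissible with both targets $\theta\in\{0,1\}$.

Let $S$ contain $Y$ and all the nodes $A_i$ and $Z_i$. Averaging over the signs as in Lemma 1 gives

$$\frac{Q^\theta[S]}{Q^0[S]}=1+\theta c^4\varepsilon\eta\,y\,\mathbf 1[z\equiv1]\sum_{i:\,B_i\in S}\frac{a_i\sigma_i}{m_i+m'_ia_i}=1+20\,\theta c^4\varepsilon\eta\,y\,\mathbf 1[z\equiv1]\sum_{i:\,B_i\in S}\phi_i .$$

For $S=V$ the sum vanishes, so the data agree. For $S=V\setminus\{B_i\}$ it equals $-\phi_i$, so $\mathcal E^\star=\Omega(\varepsilon\eta)$. ∎

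## Appendix D. Proof of Theorem 10

**Upper bounds.** Take two admissible pairs with the same data, and use the notation of Section 5.2 with $k=n$. Corollary 8 gives $\alpha\le\varepsilon\eta$, so $\mathsf d=O(\varepsilon\eta)$. This proves the upper bound when there is a fan.

Suppose there is none. The derivation of (7), with $\eta$ in place of $\eta_0$, gives $E_vh_C=O(\varepsilon\eta^2)$ at every sink. Lemma 5 gives $h_C=O(\varepsilon\eta^2)$ for $|C|\ge3$. Fix $r\in D$, and let $B$ be its set of earlier bidirected neighbours. The observational laws agree, so

$$h_{\{r\}}+\sum_{v\in B}h_{\{v,r\}}=O(\varepsilon\eta^2).\tag{10}$$

If $v\in B$ has no child in $B\cup\{r\}$, then only $h_{\{v,r\}}$ depends on $x_v$. Applying $I-E_v$ to (10) shows that $h_{\{v,r\}}=O(\varepsilon\eta^2)$, so we may delete $v$ from $B$.

When no further deletion is possible, every remaining node has a directed path to $r$ within $B$. There is no fan, so $B\cap J=\emptyset$, and hence $B\subseteq D$. By (2) and (10), $\ell^t_r[D]-\ell'^{\,t}_r[D]=O(\varepsilon\eta^2)$ for every $r\in D$. The query is a marginal of $Q_t[D]$, which proves the bound.

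**Lower bound.** Take a fan. By starting at its last node in $J$, we may assume that $v_1,\dots,v_m\notin J$. All variables are signs. Let $\xi_i$ be a uniform sign shared by $v_i$ and $r$, and put $b=1/16$. Specify the conditional means

$$\mu_{v_0}=b\eta\xi_0,\qquad\mu_{v_i}=\tfrac12x_{v_{i-1}}+b\eta\xi_i,\qquad\mu_r=\theta b\varepsilon\,(\Xi-b\eta\,x_{v_m}),$$

where $\Xi=2^{-m}\xi_0+\frac34\sum_{i=1}^m2^{i-m}\xi_i$. Along a directed path in $D$ from $r$ to $O$, let each later node have mean equal to half the value of its predecessor. All other nodes are fair coins. Since $|\Xi|\le2$, the source $\theta=0$ is admissible with both targets $\theta\in\{0,1\}$.

In the observational law, given the nodes before $r$, the mean of $\xi_0$ is $b\eta x_{v_0}$. For $i\ge1$, the mean of $\xi_i$ is $\frac43b\eta(x_{v_i}-\frac12x_{v_{i-1}})$. The conditional mean of $\Xi$ therefore telescopes to $b\eta x_{v_m}$, so the observational law does not depend on $\theta$.

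Under $\mathrm{do}(x_J)$, however, $\Xi$ has mean zero, and $X_r$ has mean $-\theta b^2\varepsilon\eta\,2^{-m}x_{v_0}$. This difference reaches $O$ after being multiplied by at least $2^{-n}$. ∎
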